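# Interval Predictors for Linear Systems with Fluctuating Parameters: Reliability for All Inputs and Its Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual reliability certificate of an interval predictor is an average over inputs distributed as in the identification experiment. This paper studies certificates that hold for *all* inputs. We consider systems $y(t)=\vartheta(t)^T\varphi(t)$ whose input is chosen by the user and whose parameter $\vartheta(t)\in\mathbb R^n$ is unobserved and changes at every step.

For independent parameters with a common, arbitrary law, $N$ Gaussian inputs identify a ball no larger than any ball containing the support of that law. With high confidence, its dilation by any factor $C\ge1$ misses the parameter with probability at most $(n/N)^{\rho(C)}$, up to logarithmic factors, where
$$\rho(C)=\max\Big\{1-\frac1{C^2},\ \frac2\pi\arccos\frac1C\Big\}.$$
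Once $n$ exceeds a suitable multiple of $\ln N$, no adaptive experiment returning a convex set of the same guaranteed volume has a better exponent. The same exponent is attained without stationarity or independence, for the fraction of missed steps, by a recursive convex algorithm that identifies ellipsoids. That result has $n^3$ in place of $n$ and requires a known range for the parameter set.

*Key words:* Interval Prediction, Uncertainty Sets, Model Identification, Random Coefficients, Minimax Rates.

## 1 Introduction

An interval predictor model (IPM) returns the interval swept by a parametric function when its parameter ranges over a set. Campi, Calafiore and Garatti [7] identify the smallest spherical or ellipsoidal set consistent with the data. For stationary and independent observations, they bound the probability that the next output is missed, whatever the data-generating mechanism.

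That probability is averaged over the regressor, as [7] points out. It says little about a particular input, and it is lost when the input distribution changes, as it does when a control loop is closed. Robust design needs a set that contains the parameter itself. Consistency does not provide one, since each observation only requires the set to touch a hyperplane through the parameter. Least squares does not provide one either, since each parameter value is measured once, in one direction out of $n$.

### 1.1 Objectives of this paper

We show that, for linear systems with designed inputs, a set containing the parameter with high probability can be identified from polynomially many scalar measurements, provided a dilation $C>1$ is accepted. The trade-off is governed by
$$\rho(C)=\max\Big\{1-\frac1{C^2},\ \frac2\pi\arccos\frac1C\Big\}=\begin{cases}\frac2\pi\arccos(1/C),&1\le C\le\sqrt2,\\[2pt] 1-1/C^2,&C\ge\sqrt2.\end{cases}\tag{1}$$
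There are four results.

- For independent and identically distributed (i.i.d.) parameters, balls attain the exponent $\rho(C)$, with no prior bounds and a sample size nearly linear in $n$ (Theorem 1).
- The same data give intervals that are reliable at each input and nearly as narrow as those of the true convex parameter set, whatever its shape (Theorem 2).
- The exponent $\rho(C)$ is optimal among guarantees whose dependence on $n$ is subexponential (Theorem 3).
- For ellipsoids in a known range, it is attained even when the parameter depends arbitrarily on the past (Theorem 4). For the systems considered here, this addresses the dynamic case left open in [7].

### 1.2 Problem statement

**Assumption 1 (Linearity in the current input)** *For $t=1,\dots,N$,*
$$y(t)=\vartheta(t)^T\varphi(t),\qquad \vartheta(t),\varphi(t)\in\mathbb R^n,$$
*and $\vartheta(t)$ is not observed. The user computes $\varphi(t)$ from past data and from fresh random numbers, which are independent of $\vartheta(t)$ and the whole past taken together.*

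Thus $\vartheta(t)$ may be any function of past inputs, hidden states and disturbances. Theorems 1–3 also use the following condition.

**Assumption 2 (I.i.d. parameters)** *Each $\vartheta(t)$ is independent of the past and has the same unknown law $\nu$.*

**Remark 1** Some structure is unavoidable, because informative intervals valid at every input do not exist for arbitrary mechanisms [15]. No density, moment or shape condition is imposed on $\nu$. ⋆

**Remark 2** By linearity, inputs can be applied at any fixed amplitude and the output rescaled. The model $y=\vartheta^T\varphi+e$ of [7] is covered by taking $(\vartheta,e)$ as the parameter: to realize the regressor $(\psi,\psi_0)$, apply $\varphi=\psi/\psi_0$ and record $\psi_0y$. This last device needs inputs of unbounded amplitude. ⋆

**Problem (Reliability for all inputs)** *From $N$ input-output pairs, construct a set at most $C$ times larger than the true parameter set. Certify the probability that it contains the parameter, and determine how fast this probability can approach one.*

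### 1.3 Structure of the paper

Section 2 reviews earlier work and defines the reliability notions. Section 3 describes the identification procedures, and Section 4 states the main results. Section 5 concludes. All proofs are in the Appendix.

We write $K,K_1,\dots$ for universal positive constants, where $K$ may change between occurrences, and $a\lesssim b$ for $a\le Kb$. The symbol $g$ denotes a standard normal variable, and $\mathscr B(c,r)$ is the closed ball with center $c$ and radius $r$.

## 2 Interval predictors and their reliability

The bound of [7] without discarded data was made tight in [8], and a class of IPMs with an exactly known reliability distribution appears in [10]. Uncertainty sets for dynamical systems are identified in [16]. All these certificates refer to a new case drawn from the training distribution. In [13], average guarantees for switched systems are extended to all directions through the measure of spherical caps, which is exponentially small in the dimension. Small confidence ellipsoids are computed in [9] when the points to be covered are observed directly.

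Under Assumption 2 our system is a random coefficient regression. Estimation of $\nu$ and asymptotically valid prediction are studied in [3] and [2]. Density estimators for $\nu$ are given in [12], under smoothness conditions and with rates whose exponent deteriorates with $n$.

Several of our tools have precedents. The branch $1-1/C^2$ in (1) is the detection boundary for sparse heteroscedastic Gaussian mixtures [6]. Inverse trigonometric exponents arise in the deterministic extrapolation of completely monotone functions [5]. Lower bounds combining convex duality with complex analysis are developed in [17]. Barrier regularization with random probing comes from bandit optimization [1], [14]. To our knowledge, the first line of (1) is new for Gaussian scale mixtures, as are the identification results.

### 2.1 Three notions of reliability

A convex set $\Theta$ defines the IPM $I_\Theta(\varphi)=\{\vartheta^T\varphi:\vartheta\in\Theta\}$. The reliability $R(I)$ of [7] is the probability that $y\in I(\varphi)$ for a random pair $(\varphi,y)$.

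**Definition 1** *The* pointwise *and* uniform *reliabilities of an IPM $I$ are*
$$R_{\rm pt}(I)=\inf_\varphi\ \nu\{\vartheta:\vartheta^T\varphi\in I(\varphi)\},\qquad R_{\rm un}(I)=\nu\{\vartheta:\vartheta^T\varphi\in I(\varphi)\ \text{for all }\varphi\}.$$

When $\varphi$ is independent of $\vartheta$, we have $R_{\rm un}\le R_{\rm pt}\le R$ for every input distribution. For compact convex $\Theta$, separation gives $R_{\rm un}(I_\Theta)=\nu(\Theta)$. For any IPM, the set in the definition of $R_{\rm un}$ is convex. Uniform reliability is therefore the same thing as covering the parameter with a convex set.

### 2.2 An example

Let $\vartheta=\pm v$ with equal probabilities, $\|v\|=1$, and let the inputs be standard Gaussian. Problem 1.a of [7] fits intervals of half width $r\|\varphi\|+\gamma$ by minimizing $\alpha r+\gamma$. Take $\alpha=\mathbb E\|\varphi\|\ge\sqrt{n-1}$, as suggested there.

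With probability at least $1-1/N$, all outputs satisfy $|y(t)|\le2\sqrt{\ln N}$, so the optimal cost is at most $2\sqrt{\ln N}$. At the input $\sqrt n\,v$, which has ordinary length, the half width is then at most $2\sqrt{\ln N}\,(1+\sqrt n/\alpha)$. This is less than $\sqrt n$ whenever $n\ge2$ and $N\le e^{(n-1)/16}$, while the two possible outputs are $\pm\sqrt n$. So $R_{\rm pt}\le1/2$ up to exponentially large sample sizes, although $R$ is close to one as soon as $N\gg n$.

## 3 Identification of the parameter set

### 3.1 Spherical parameter sets

Apply i.i.d. inputs $\varphi(t)\sim\mathscr N(0,I_n)$. Given $\vartheta(t)$, the residual $y(t)-c^T\varphi(t)$ is Gaussian with variance $\|\vartheta(t)-c\|^2$. We accept a ball if the residuals resemble a mixture of Gaussians whose variances that ball allows.

For $x\ge0$ and a probability law $Q$ on $[0,\infty)$, let
$$\widehat p_c(x)=\frac1N\#\{t:|y(t)-c^T\varphi(t)|>x\},\qquad q_Q(x)=\int\mathrm{Prob}\{\sqrt s\,|g|>x\}\,Q(ds).$$
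Fix a confidence parameter $\beta\in(0,1)$ and a fraction $\kappa\in[0,1)$ of parameter values that may be treated as outliers. Put
$$\eta^2=\frac4N\Big[(2n+2)\ln(2N+1)+\ln\frac8\beta\Big].\tag{2}$$

**Problem 1 (Spherical parameter set)** *For $c\in\mathbb R^n$, find the infimum $\widehat r(c)\in[0,\infty]$ of the radii $r$ for which some law $Q$ on $[0,r^2]$ satisfies*
$$\Big|\sqrt{\widehat p_c(x)}-\sqrt{q_Q(x)}\Big|\le\eta+\sqrt\kappa\qquad\text{for all }x\ge0.\tag{3}$$

For given $c$ and $r$, condition (3) amounts to linear inequalities on $Q$. The natural center is a minimizer of $\widehat r$, which exists almost surely if $\eta+\sqrt\kappa<1/2$ (Appendix B). This minimization need not be convex, but the reliability guarantee will hold for any center.

### 3.2 Parameter sets of arbitrary shape

For $\delta\in(0,1]$ and $C=\sqrt{1+\delta^2}$, intersect the predictions obtained from all centers:
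$$\widehat I_\delta(\varphi)=\bigcap_{c:\ \widehat r(c)<\infty}\Big[c^T\varphi-C\widehat r(c)\|\varphi\|,\ c^T\varphi+C\widehat r(c)\|\varphi\|\Big].\tag{4}$$
Balls with distant centers approximate half-spaces, so (4) adapts to the shape of the parameter set.

### 3.3 Recursive identification of ellipsoids

Write $\mathscr E(c,S)=\{\vartheta:(\vartheta-c)^TS(\vartheta-c)\le1\}$ for $S\succ0$. Its $C$-dilation is $\mathscr E(c,S/C^2)$. A model class is a closed convex cone $\mathscr S$ of symmetric matrices containing $I_n$. Examples are all symmetric matrices, the diagonal ones, and the multiples of $I_n$.

Size is measured by an index $\mu(S)$, also written $\mu(\mathscr E(c,S))$. We require $\mu$ to be continuous, quasi-convex and non-increasing in the semidefinite order, with $\mu(aS)=\mu(S)/\sqrt a$ and $\mu(I_n)=1$. Admissible choices include
$$(\det S)^{-1/(2n)},\qquad\sqrt{\frac{\mathrm{Tr}[WS^{-1}]}{\mathrm{Tr}\,W}}\ \ (W\succ0),\qquad\frac{\mathbb E\sqrt{\varphi^TS^{-1}\varphi}}{\mathbb E\|\varphi\|}.$$
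The last is the average half width under any input law with $0<\mathbb E\|\varphi\|<\infty$. It was set aside in [7] because it is not convex in $S^{-1}$. It is convex in $S$, since $1/(\varphi^TS^{-1}\varphi)=\min\{v^TSv:v^T\varphi=1\}$ is concave.

The algorithm takes $N$, $\beta$ and a range $\bar r\ge1$ as inputs. Put $T=N/n^3$ and $A=(\ln T)/\pi$. If $A<1$, it always announces the unit ball. Otherwise, set
$$m=n+1,\qquad\Lambda=\ln\frac{3nN\bar r}\beta,\qquad\zeta=\frac1{2A^2},\qquad D=\frac{5\bar r^2}\zeta,$$
$$J=\Big\lceil\log_2\frac2\beta\Big\rceil,\qquad\lambda=\frac1{K_2m^2\Lambda^7},\qquad B=K_3m^3\Lambda^{10}.$$
Residuals are scored through the functions
$$h_1(z)=\frac{|z|}{\sqrt{2\pi}}\int_{\mathbb R}e^{-z^2\sinh^2(w)/2}\cos(2Aw)\,dw,\qquad h_1(0)=0,\tag{5}$$
$$h(z)=h_1(z)+\mathbf 1\{|z|>\sqrt{2\ln T}\}+K_1\frac AT,\qquad H(z)=\int_1^{|z|}\frac{h(v)}v\,dv.\tag{6}$$
The constants $K_1,K_2,K_3$ are fixed in the Appendix.

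Let $\bar\vartheta=(\vartheta^T,1)^T$. Every $m\times m$ matrix $Z\succ0$ determines a shape $S(Z)$, which is its leading $n\times n$ block, and a center $c(Z)$ through
$$\bar\vartheta^TZ\bar\vartheta=(\vartheta-c(Z))^TS(Z)(\vartheta-c(Z))+\text{a positive constant}.\tag{7}$$
With $e_m$ the last basis vector, define for $j=0,1,\dots$
$$\mathscr Z_j=\big\{Z:\ S(Z)\in\mathscr S,\ \ \mu(S(Z))\le e^{j\zeta/J},\ \ Z\succeq\zeta e_me_m^T,\ \ D^{-1}I_m\preceq Z\preceq DI_m\big\}.$$
These sets are convex and compact, and they contain $I_m$.

**Algorithm $\mathscr R$.** Start epoch $j=0$ with $L=0$ and $\Sigma=0$. For $t=1,\dots,N$:

1. Compute $Z_t=\arg\min_{Z\in\mathscr Z_j}\ \lambda\,\mathrm{Tr}[LZ]-\ln\det Z$.
2. Announce $\Theta_t=\mathscr E(c(Z_t),e^{2\zeta}S(Z_t))$.
3. Draw $G_t\sim\mathscr N(0,I_m)$ and set $\xi=Z_t^{1/2}G_t$. Apply $\varphi(t)=(\xi_1,\dots,\xi_n)^T$ and record $z_t=y(t)+\xi_m$.
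4. Form $M_t=H(z_t)(G_tG_t^T-I_m)$ and $L_t=Z_t^{-1/2}M_tZ_t^{-1/2}$. Add $L_t$ to $L$ and $h(z_t)$ to $\Sigma$.
5. If $\Sigma\ge B$, close the epoch: increase $j$ by one and reset $L=0$, $\Sigma=0$.

Step 1 is a convex program. Step 4 steers the ellipsoid toward the parameters it is missing, and Step 5 enlarges the size budget.

## 4 Reliability for all inputs

### 4.1 Independent parameters

With $\eta$ as in (2), let
$$\Delta=(2\eta+\sqrt\kappa)^2,\qquad\varepsilon(C)=K\,[\ln(e+1/\Delta)]^{3/2}\,\Delta^{\rho(C)}.$$

**Theorem 1** *Let Assumptions 1 and 2 hold, with i.i.d. standard Gaussian inputs. With probability at least $1-\beta$, the following hold simultaneously for all $c\in\mathbb R^n$.*

*(a) $\widehat r(c)\le r$ for every $r$ such that $\nu(\mathscr B(c,r))\ge1-\kappa$.*

*(b) $\nu(\mathscr B(c,C\widehat r(c)))\ge1-\varepsilon(C)$ for every $C\ge1$.*

Proof: see Appendix B.

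By (a), the identified ball is no larger than the best ball that could be chosen with knowledge of $\nu$. By (b), its dilations are uniformly reliable, and $C$ may be selected after seeing the data. For $\kappa=0$ and fixed $C>1$, reliability $1-\varepsilon$ is reached with $n\,\varepsilon^{-1/\rho(C)}$ observations, up to logarithmic factors.

| $C$ | 1.05 | 1.1 | 1.2 | $\sqrt2$ | 2 | 3 |
|---|---|---|---|---|---|---|
| $1/\rho(C)$ | 5.07 | 3.66 | 2.68 | 2 | 1.33 | 1.125 |

Table 1. Exponent of $1/\varepsilon$ in the sample size.

**Remark 3** On the event of Theorem 1, the next $k$ parameters all lie in the dilated ball with probability at least $1-k\varepsilon(C)$, whatever inputs are applied. Any design that is robust over this ball inherits the guarantee, in open or closed loop and with any number of design variables. ⋆

**Theorem 2** *On the event of Theorem 1, for every $\delta\in(0,1]$ the predictor (4) satisfies*
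$$R_{\rm pt}(\widehat I_\delta)\ge1-K[\ln(e+1/\Delta)]^{3/2}\,\Delta^{(2/\pi)\arctan\delta}.$$
*Moreover, let $\Theta^\circ$ be any compact convex set with $\nu(\Theta^\circ)\ge1-\kappa$ that is contained in a ball of radius $r$. Then*
$$\widehat I_\delta(\varphi)\subseteq I_{\Theta^\circ}(\varphi)+\big[-\delta r\|\varphi\|,\ \delta r\|\varphi\|\big]\qquad\text{for all }\varphi.$$

Proof: see Appendix B.

No model class is chosen here, and convex sets form an infinite-dimensional family. Even so, for $\kappa=0$ and fixed accuracy and reliability, $O(n\ln n)$ observations suffice.

### 4.2 Optimality of the exponent

A *procedure* is any rule, possibly randomized and adaptive, that selects $N$ inputs as in Assumption 1 and returns a convex set $\widehat\Theta$. Write $\mathscr B=\mathscr B(0,1)$.

**Theorem 3** *Fix $C\ge1$ and $\rho'>\rho(C)$. There are $k_0,N_0,r_0$, depending only on $C$ and $\rho'$, with the following property. For $N\ge N_0$ and $n\ge k_0\ln N$, there exist laws $\nu_0$ on $\mathscr B$ and $\nu_1$ on $\mathscr B(0,r_0)$ such that, under Assumptions 1 and 2, every procedure satisfies*
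$$\mathrm{Prob}_{\nu_0}\big\{\mathrm{vol}\,\widehat\Theta\le C^n\,\mathrm{vol}\,\mathscr B\big\}+\mathrm{Prob}_{\nu_1}\big\{\nu_1(\widehat\Theta)\ge1-N^{-\rho'}\big\}\le1.1.$$

Proof: see Appendix C.

So a procedure that usually respects the size limit under $\nu_0$ is usually unreliable at level $N^{-\rho'}$ under $\nu_1$. Taking $n=\lceil k_0\ln N\rceil$ excludes every bound of the form $e^{o(n)}N^{-a}$ with $a>\rho(C)$. In particular, it excludes all such bounds with polynomial dependence on $n$.

**Remark 4** The two branches of (1) come from different kinds of evidence. For $C\ge\sqrt2$, parameters outside the dilated ball reveal themselves through a few very large residuals. For $C<\sqrt2$, the whole residual distribution is informative, but parameters inside the ball can be arranged to imitate those outside. The best possible imitation is governed by the harmonic measure of a slit disk, which produces the arccosine. ⋆

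### 4.3 Dependent parameters

We now drop Assumption 2.

**Theorem 4** *Let Assumption 1 hold. Suppose that, almost surely, every $\vartheta(t)$ lies in a fixed unknown ellipsoid $\Theta^\circ=\mathscr E(c^\circ,S^\circ)$ with $S^\circ\in\mathscr S$, $\|c^\circ\|\le\bar r$ and semi-axes in $[1,\bar r]$. With probability at least $1-\beta$, Algorithm $\mathscr R$ satisfies:*

*(a) $\mu(\Theta_t)\le\mu(\Theta^\circ)$ for all $t\le N$;*

*(b) for all $C\ge1$,*
$$\frac1N\,\#\{t\le N:\ \vartheta(t)\text{ is outside the }C\text{-dilation of }\Theta_t\}\le K\Lambda^{15}\Big(\frac{n^3}N\Big)^{\rho(C)}.$$

Proof: see Appendix D.

The set $\Theta_t$ is announced before $y(t)$ is seen, and the algorithm is never told whether it contained $\vartheta(t)$. The lower limit 1 on the semi-axes fixes the unit of resolution, and the range $\bar r$ enters the bound only through its logarithm.

**Remark 5** Under Assumption 2, the dilation of $\Theta_t$ at a uniformly random time is a procedure in the sense of Section 4.2. Its expected unreliability equals the expected fraction in (b). With the volume index, $\beta=1/N$ and Markov's inequality, Theorem 3 therefore shows that the exponent in (b) cannot be increased either. ⋆

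### 4.4 What is and is not guaranteed

The separation between reliability and size advocated in [7] persists in Theorems 1 and 2. The certificate depends only on $n,N,\beta,\kappa$ and the dilation, while $\nu$ affects only the size of the model, which the user can inspect. Compared with [7], the price of covering all inputs is linearity, a designed experiment and a slower rate. Theorem 3 shows that the slower rate is unavoidable for uniform reliability.

Sharpness is claimed only for the exponent of $N$ in Theorems 1 and 4. We do not claim that the joint dependence on $n$ and $N$, or the exponent in Theorem 2, is optimal. Constants and logarithmic factors have not been optimized, and those of Theorem 4 are too large for numerical use.

## 5 Conclusions

With designed inputs, one scalar measurement per parameter value suffices to identify a spherical or ellipsoidal uncertainty set of a linear system, up to any fixed dilation $C>1$, from polynomially many data. The best exponent at which the probability of missing the parameter can decay is $\rho(C)$, which changes form at $C=\sqrt2$. For parameter sets in a known range, arbitrary dependence on the past does not change this exponent. Passive non-Gaussian regressors and models that are nonlinear in the parameter remain open.

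## Appendix

## A Gaussian scale mixtures

In this section $A\ge1$ is arbitrary, $T=e^{\pi A}$, and $s_0=1/\cos^2(1/A)\ge1+A^{-2}$. We use the standard bounds
$$\frac{e^{-x^2/2}}{1+x}\lesssim\mathrm{Prob}\{|g|>x\}\le e^{-x^2/2}.\tag{A.1}$$

**Lemma 1** *Let $h_1$ be given by (5), and let $F_1(s)=\mathbb E\,h_1(\sqrt s\,g)$.*

*(i) $h_1$ is continuous, $|h_1|\le1$, and $\int_0^\infty|h_1'|\le\pi A+1$.*

*(ii) $|F_1(s)|\lesssim A/T$ for $0\le s\le s_0$. For $s=1/\cos^2a$ with $0\le a<\pi/2$,*
$$F_1(s)=\frac{\sinh(2Aa)}{\sin a\,\sinh(\pi A)}\ge\frac12\,T^{2a/\pi-1},\tag{A.2}$$
*where the value at $a=0$ is the limit.*

*(iii) For $0\le\gamma<\pi/2$, put $\sigma=\cos\gamma$ and $E_\gamma(z)=\exp(-A\gamma+(1-\sigma)z^2/4)$. For $z>0$,*
$$|h_1(z)|\le\sigma^{-1/2}E_\gamma(z),\qquad|h_1'(z)|\lesssim\sigma^{-1/4}z^{-1/2}(\sigma^{-1}+z^2)E_\gamma(z).$$

*Proof.* (i) Substituting $x=z\sinh w$ gives $h_1(z)=\mathbb E\,k(g/z)$, where $k(\sinh w)=\cos(2Aw)/\cosh w$. The function $k$ is even, bounded by one, and vanishes at infinity. Its variation on $(0,\infty)$ is at most $1+2A\int_0^\infty dw/\cosh w=1+\pi A$. Averaging over $g$ proves the claims.

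(ii) We have $\mathbb E[|g|e^{-sv^2g^2/2}]=\sqrt{2/\pi}\,(1+sv^2)^{-1}$. Fubini's theorem and the substitution $u=2w$ give, for $s>0$,
$$F_1(s)=\frac1{\pi\sqrt s}\int_{\mathbb R}\frac{\cos(Au)\,du}{\cosh u+2/s-1}.$$
The classical integral [11, 3.983]
$$\int_{\mathbb R}\frac{\cos(Au)\,du}{\cosh u+\cos b}=\frac{2\pi\sinh(Ab)}{\sin b\,\sinh(\pi A)}$$
holds for $0<b<\pi$ and, by analytic continuation, for imaginary $b$. Taking $b=2a$ gives the equality in (A.2). Taking $b=2ia$ gives
$$F_1(1/\cosh^2a)=\frac{\sin(2Aa)}{\sinh a\,\sinh(\pi A)}.$$
So $|F_1|\le2A/\sinh(\pi A)$ on $[0,1]$. On $[1,s_0]$ we have $a\le1/A$, so $\sinh(2Aa)/\sin a\lesssim A$. Finally,
$$\frac{\sinh(2Aa)}{\sin a}\ge e^{2Aa}\,\frac{1-e^{-4a}}{2a}\ge\frac{e^{2Aa}}4$$
and $\sinh(\pi A)\le T/2$, which proves the inequality in (A.2).

(iii) Replace $\cos(2Aw)$ by $e^{2iAw}$ in (5) and move the line of integration to $\mathbb R+i\gamma/2$. This is allowed because the integrand is entire and decays uniformly in the strip. On the new line the oscillating factor has modulus $e^{-A\gamma}$. With $v=\sinh w$,
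$$\mathrm{Re}\,\sinh^2(w+i\gamma/2)=\sigma v^2-\frac{1-\sigma}2,\qquad|\sinh(w+i\gamma/2)|^2\le v^2+\frac12.$$
Using $dw\le dv$ gives the first bound. Differentiating under the integral and using $dw\le dv/\sqrt{2|v|}$ gives
$$|h_1'(z)|\lesssim E_\gamma(z)\int_{\mathbb R}(1+z^2+z^2v^2)\,e^{-\sigma z^2v^2/2}\,|v|^{-1/2}\,dv.$$
Rescaling $v$ by $z\sqrt\sigma$ gives the second bound. ∎

**Lemma 2** *Let $Q,Q'$ be laws on $[0,\infty)$ with $Q'([0,1])=1$ and $|\sqrt{q_Q}-\sqrt{q_{Q'}}|\le T^{-1/2}$ everywhere. Then*
$$Q([C^2,\infty))\lesssim A^{3/2}\,T^{-\rho(C)}\qquad\text{for all }C\ge1.$$

*Proof.* Write $\epsilon=Q([C^2,\infty))$. Since $q_{Q'}(x)\le e^{-x^2/2}$,
$$|q_Q(x)-q_{Q'}(x)|\le2T^{-1/2}e^{-x^2/4}+T^{-1}.\tag{A.3}$$
At $\tau=\sqrt{2\ln T}$ this gives $\epsilon\,\mathrm{Prob}\{|g|>\tau/C\}\le q_Q(\tau)\le4/T$. By (A.1), $\epsilon\lesssim A^{1/2}T^{-(1-1/C^2)}$.

For the other branch, use Lemma 1(iii) with $\gamma=\pi/2-1/A$, so that $\sigma\gtrsim1/A$ and $e^{-A\gamma}=eT^{-1/2}$:
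$$\int_0^\infty|h_1'(x)|e^{-x^2/4}dx\lesssim T^{-1/2}\sigma^{-1/4}\int_0^\infty x^{-1/2}(\sigma^{-1}+x^2)e^{-\sigma x^2/4}dx\lesssim A^{3/2}T^{-1/2}.$$
Now $\int F_1\,dQ=\int_0^\infty h_1'q_Q\,dx$, and likewise for $Q'$. Hence (A.3) and Lemma 1(i),(ii) give $\int F_1\,dQ\lesssim A^{3/2}/T$. On the other hand, with $a=\arccos(1/C)$, Lemma 1(ii) gives
$$\int F_1\,dQ\ge\frac\epsilon2\,T^{2a/\pi-1}-\frac{KA}T.$$
Thus $\epsilon\lesssim A^{3/2}T^{-2a/\pi}$. ∎

Fix $K_1$ so that $|F_1|\le K_1A/(2T)$ on $[0,s_0]$. Extend $\rho$ by zero on $[0,1]$.

**Lemma 3** *Let $h$ be given by (6). Put $F(s)=\mathbb E\,h(\sqrt s\,g)$ and $h^*(z)=\sup\{|h(v)|:|v|\le\max(|z|,1)\}$.*

*(i) $A/T\lesssim F(s)\lesssim A/T$ for $s\le s_0$.*

*(ii) $F(s)\gtrsim A^{-1/2}\,T^{\rho(\sqrt s)-1}$ for all $s\ge0$.*

*(iii) $h^*\lesssim1$, and $\mathbb E\,h^*(\sqrt s\,g)^2\lesssim A^{1/2}F(s)$ for all $s\ge0$.*

*Proof.* For $s\le s_0$, the indicator in (6) has mean at most $T^{-1/s_0}\le T^{-1+A^{-2}}\lesssim1/T$. With the choice of $K_1$, this proves (i), and also (ii) for $s\le1$. For $s\ge1$, the three terms of $h$ have non-negative means, and (ii) follows from (A.1) and (A.2).

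Boundedness in (iii) is clear. For any admissible $\gamma$,
$$h^*(z)\le e^{1/4}\sigma^{-1/2}E_\gamma(z)+\mathbf 1\{|z|>\sqrt{2\ln T}\}+K_1A/T.$$
Let $s=1/\cos^2a\ge s_0$. The last two terms have second moments $\lesssim F(s)$. For the first, choose $\gamma=\pi/2-a$. Then $\sigma=\sin a\gtrsim1/A$ and $1-s(1-\sigma)=\sigma/(1+\sigma)$, so
$$\sigma^{-1}\,\mathbb E\,E_\gamma(\sqrt s\,g)^2=\frac{e^{2Aa}}{\sigma T}\sqrt{\frac{1+\sigma}\sigma}\lesssim\sigma^{-1/2}F_1(s)\lesssim A^{1/2}F(s).$$
Here we used the equality in (A.2) and $Aa\ge1$. For $s<s_0$, monotonicity of $h^*$ in $|z|$ bounds the second moment by its value at $s_0$, and (i) completes the proof. ∎

## B Proofs of Theorems 1 and 2

We use the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1]. Consider a class of events with growth function $\Pi$, and write $p$ for the probability of an event and $\widehat p$ for its frequency in $N$ i.i.d. draws. Each of
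$$\sup\frac{p-\widehat p}{\sqrt p}\qquad\text{and}\qquad\sup\frac{\widehat p-p}{\sqrt{\widehat p}}$$
exceeds $\eta$ with probability at most $4\Pi(2N)e^{-N\eta^2/4}$.

**Proof of Theorem 1.** The event $\{|y-c^T\varphi|>x\}$ is a union of two half-spaces, each from a class of VC dimension at most $n+1$. So $\Pi(2N)\le(2N+1)^{2n+2}$. The event has probability $q_{Q_c}(x)$, where $Q_c$ is the law of $\|\vartheta-c\|^2$. By (2), with probability at least $1-\beta$,
$$\Big|\sqrt{\widehat p_c(x)}-\sqrt{q_{Q_c}(x)}\Big|\le\eta\qquad\text{for all }c,x.$$
We work on this event.

If $\nu(\mathscr B(c,r))\ge1-\kappa$, let $Q$ be the law of $\min(\|\vartheta-c\|^2,r^2)$. Then $|q_Q-q_{Q_c}|\le\kappa$, so the square roots differ by at most $\sqrt\kappa$. Thus $Q$ satisfies (3), which proves (a).

Part (b) is trivial if $\widehat r(c)=\infty$, or if $\Delta>e^{-\pi}$ and $K\ge e^\pi$. Otherwise, for $r>\widehat r(c)$ some $Q$ on $[0,r^2]$ satisfies (3), and therefore $|\sqrt{q_{Q_c}}-\sqrt{q_Q}|\le\sqrt\Delta$. Divide variances by $r^2$ and apply Lemma 2 with $T=1/\Delta$. This gives $\nu\{\|\vartheta-c\|\ge Cr\}\le\varepsilon(C)$. Let $r\downarrow\widehat r(c)$. ∎

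**Existence of a minimizing center.** Let $c_j\to c$ and $\widehat r(c_j)\to r<\infty$. Choose laws satisfying (3) at $c_j$ with radii tending to $r$, and take a weak limit point $Q$ on $[0,r^2]$. Then (3) holds at $c$ for all but finitely many $x$, and for all $x$ by right-continuity. So $\widehat r$ is lower semicontinuous.

If $\eta+\sqrt\kappa<1/2$, then $N>2n$. Almost surely any $n$ inputs are linearly independent, so the $n$-th smallest absolute residual tends to infinity with $\|c\|$. For each fixed $x$ we then eventually have $\widehat p_c(x)\ge1/2$, and (3) requires $q_Q(x)\ge0.04$. Hence $\widehat r(c)\to\infty$, and the minimum is attained.

**Proof of Theorem 2.** Fix a unit vector $u$. The general case follows by homogeneity. The events $\{\vartheta^Tu>c^Tu+C\widehat r(c)\}$ are nested as $c$ varies, and each has probability at most $\varepsilon(C)$ by Theorem 1(b). Their union obeys the same bound. Treating $-u$ likewise gives $R_{\rm pt}(\widehat I_\delta)\ge1-2\varepsilon(C)$, and $\rho(\sqrt{1+\delta^2})=(2/\pi)\arctan\delta$.

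For the width, let $\Theta^\circ\subseteq\mathscr B(c_0,r)$ and $b=\max_{\Theta^\circ}(\vartheta-c_0)^Tu\le r$. Put $\ell=r/\delta-b\ge0$ and $c=c_0-\ell u$. For $\vartheta\in\Theta^\circ$,
$$\|\vartheta-c\|^2\le r^2+2\ell b+\ell^2\le r^2+r^2/\delta^2.$$
Theorem 1(a) gives $\widehat r(c)\le Cr/\delta$. The upper end of $\widehat I_\delta(u)$ is therefore at most
$$c_0^Tu-\ell+(1+\delta^2)r/\delta=c_0^Tu+b+\delta r.$$
The lower end is symmetric. ∎

## C Proof of Theorem 3

Choose $s_1>C^2$ and $\rho''$ with $s_1\ne2$ and $\rho(\sqrt{s_1})<\rho''<\rho'$. Put $\epsilon=N^{-\rho''}$, and let $f_s$ be the density of $\mathscr N(0,s)$. Implicit constants in this section may depend on $C$ and $\rho'$.

We first construct laws $Q_0$ on $(0,1]$ and $Q_1$ on $(0,1]\cup\{s_1\}$, with $Q_1(\{s_1\})=\epsilon$, whose mixtures $p_i=\int f_s\,Q_i(ds)$ satisfy
$$N\int(\sqrt{p_1}-\sqrt{p_0})^2\to0.\tag{C.1}$$

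**The case $s_1>2$.** Take $p_0=f_1$ and $p_1=(1-\epsilon)f_1+\epsilon f_{s_1}$, and let $\tau=\sqrt{2\ln N}$. On $[-\tau,\tau]$, bound the integrand by $(p_1-p_0)^2/p_0$ and use $f_{s_1}^2/f_1\le N^{1-2/s_1}$. Elsewhere, bound it by $|p_1-p_0|$. The left side of (C.1) is then
$$\lesssim\tau\big(\epsilon N^{1-1/s_1}\big)^2+\epsilon N^{1-1/s_1}\to0.$$

**The case $s_1<2$.** Let $z_1=s_1-1$. Since $\arctan\sqrt{z_1}=\arccos(1/\sqrt{s_1})$, we can fix $\varrho\in(z_1,1)$ such that
$$\omega:=\frac4\pi\arctan\sqrt{z_1/\varrho}<\min(1,2\rho'').$$
Consider the disk $|z|<\varrho$ slit along $[-\varrho,0]$. The function $(4/\pi)\,\mathrm{Re}\arctan\sqrt{z/\varrho}$ is bounded and harmonic there. Except at the point $-\varrho$, it has boundary value 0 on the slit and 1 on the circle. So $\omega$ is the harmonic measure of the circle seen from $z_1$.

The two-constants theorem [18, Section 4.3] states that $\ln|f(z_1)|$, for a bounded holomorphic $f$, is at most the average of the logarithms of its bounds on the two boundary parts, weighted by harmonic measure. Let $f$ be a real polynomial. Write $\|f\|_\infty$ for its maximum modulus on $[-\varrho,0]$ and $\|f\|_2$ for the $\ell^2$ norm of its coefficients. On the circle, $|f|\le\|f\|_2/\sqrt{1-\varrho^2}$. Therefore
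$$|f(z_1)|\le\|f\|_\infty^{1-\omega}\Big(\frac{\|f\|_2}{\sqrt{1-\varrho^2}}\Big)^{\omega}\le M\|f\|_\infty+M'\|f\|_2,$$
where
$$M=\frac1{4\epsilon},\qquad M'=\frac{M^{1-1/\omega}}{\sqrt{1-\varrho^2}}.$$
The second step is the weighted arithmetic-geometric mean inequality.

Apply the Hahn–Banach theorem in $\mathcal C[-\varrho,0]\times\ell^2$, with norm $M\|\cdot\|_\infty+M'\|\cdot\|_2$. It yields a signed measure $\mathfrak m$ on $[-\varrho,0]$ and a sequence $(a_k)$ such that
$$z_1^k=\int z^k\,d\mathfrak m+a_k\quad(k\ge0),\qquad\|\mathfrak m\|\le M,\qquad\sum_ka_k^2\le M'^2.$$
Add an atom of mass $a_0$ at the origin, which changes no other moment. Now $\mathfrak m$ has total mass one, and $\|\mathfrak m\|\le2M$ for large $N$.

Let $\widetilde{\mathfrak m}$ be the image of $\mathfrak m$ under $z\mapsto1+z$. With $\delta_s$ the unit mass at $s$, set
$$Q_0=\epsilon|\widetilde{\mathfrak m}|+(1-\epsilon\|\mathfrak m\|)\,\delta_1,\qquad Q_1=Q_0-\epsilon\widetilde{\mathfrak m}+\epsilon\,\delta_{s_1}.$$
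Both are probability laws, and $p_0\ge f_1/2$. For $|z|,|z'|<1$, a Gaussian integral gives
$$\int\frac{f_{1+z}f_{1+z'}}{f_1}=(1-zz')^{-1/2}=\sum_{k\ge0}\binom{2k}k4^{-k}(zz')^k.$$
Consequently,
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le2\int\frac{(p_1-p_0)^2}{f_1}=2\epsilon^2\sum_{k\ge1}\binom{2k}k4^{-k}a_k^2\le2\epsilon^2M'^2\lesssim\epsilon^{2/\omega}.$$
This is $o(1/N)$ because $\omega<2\rho''$, which proves (C.1).

**From variances to parameters.** Fix $\alpha\in(0,1)$ with $C_1:=\sqrt{s_1}\,(1-\alpha)/(1+\alpha)>C$. Let
$$\vartheta=\frac{\sqrt s\,G}{(1+\alpha)\sqrt n},$$
where $s\sim Q_i$ and $G\sim\mathscr N(0,I_n)$ are independent. For any adaptive inputs, we can write
$$y(t)=\frac{\|\varphi(t)\|\,W_t}{(1+\alpha)\sqrt n}$$
with $W_t$ i.i.d. of density $p_i$. So $\widehat\Theta$ is the same randomized function of $(W_1,\dots,W_N)$ for $i=0$ and $i=1$. By (C.1), its two distributions are at total variation distance $o(1)$.

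Let $\nu_i$ be the law of $\vartheta$ conditioned on $\big|\|G\|/\sqrt n-1\big|\le\alpha$. The excluded event has probability at most $2e^{-\alpha^2n/K}$. For $n\ge k_0\ln N$ with $k_0$ large, conditioning changes the law of the whole experiment by $o(1)$. The law $\nu_0$ is carried by $\mathscr B$, and $\nu_1$ by $\mathscr B(0,\sqrt{s_1})$. Moreover, $\nu_1$ has a rotation-invariant component of mass $\epsilon$ on $\{\|\vartheta\|\ge C_1\}$.

Suppose a convex set contains more than half of a sphere centered at the origin, of radius at least $C_1$. Then it contains two antipodal points, hence the origin, and hence the cone over that part of the sphere. Its volume is at least $\frac12C_1^n\,\mathrm{vol}\,\mathscr B$, which exceeds $C^n\,\mathrm{vol}\,\mathscr B$ for large $n$.

So, for large $N$, the event $\mathrm{vol}\,\widehat\Theta\le C^n\,\mathrm{vol}\,\mathscr B$ implies $\nu_1(\widehat\Theta)\le1-\epsilon/2<1-N^{-\rho'}$. The two events in the theorem are therefore disjoint, and their probabilities sum to at most $1+o(1)$, uniformly over procedures. ∎

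## D Proof of Theorem 4

Put $\mu^\circ=\mu(\Theta^\circ)$. By monotonicity and homogeneity, $1\le\mu^\circ\le\bar r$. If $A<1$, then (a) holds for the unit ball and (b) is trivial. So assume $A\ge1$, and note that $A\le\Lambda$ and $\ln D\lesssim\Lambda$.

Let $\mathbb E_t$ denote expectation conditional on everything preceding the draw of $G_t$, including $\vartheta(t)$.

**Step 1: the comparison matrix.** Define $Z^\circ$ by the quadratic form
$$(v,w)\mapsto(v-wc^\circ)^TS^\circ(v-wc^\circ)+\zeta w^2.$$
It is at most $(2+\bar r^2)\|(v,w)\|^2$. It is at least $D^{-1}\|(v,w)\|^2$, because $\|(v,w)\|^2\le2\|v-wc^\circ\|^2+(2\bar r^2+1)w^2$. Hence $Z^\circ\in\mathscr Z_j$ for all $j\ge j^\circ$, where $j^\circ$ is the first index with $e^{j\zeta/J}\ge\mu^\circ$.

Let $s_t=\bar\vartheta(t)^TZ_t\bar\vartheta(t)$ and $s_t^\circ=\bar\vartheta(t)^TZ^\circ\bar\vartheta(t)$. Then
$$s_t^\circ\le1+\zeta,\qquad\zeta\le s_t\le D(1+4\bar r^2).$$

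**Step 2: the mean update.** With $v=Z_t^{1/2}\bar\vartheta(t)$, we have $z_t=v^TG_t$ and $\|v\|^2=s_t$. Split $G_t$ into its components along and orthogonal to $v$. Gaussian integration by parts, applied to the locally absolutely continuous function $x\mapsto xH(\sqrt{s_t}\,x)$, and the identity $zH'(z)=h(z)$ give
$$\mathbb E_tM_t=\frac{vv^T}{s_t}\,\mathbb E\big[H(\sqrt{s_t}\,g)(g^2-1)\big]=\frac{vv^T}{s_t}F(s_t).$$
It follows that
$$\mathbb E_t\,\mathrm{Tr}[L_t(Z_t-Z^\circ)]=F(s_t)\Big(1-\frac{s_t^\circ}{s_t}\Big)\ge\frac\zeta2F(s_t)-\frac{KA}{\zeta T}.\tag{D.1}$$
To see the inequality, note first that the bracket is at least $\zeta/2$ when $s_t\ge1+2\zeta$. Otherwise $s_t\le s_0$, so $0<F(s_t)\lesssim A/T$ by Lemma 3(i), while $s_t^\circ/s_t\le2/\zeta$.

**Step 3: progress within an epoch.** Let $\Psi_t$ be the objective minimized at time $t$, and let $\Psi_t^+(Z)=\Psi_t(Z)+\lambda\mathrm{Tr}[L_tZ]$. All minima are over $\mathscr Z_j$. With $U=Z_t^{-1/2}ZZ_t^{-1/2}$, first-order optimality of $Z_t$ gives
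$$\Psi_t^+(Z)\ge\Psi_t(Z_t)+\mathrm{Tr}[(I_m+\lambda M_t)U]-m-\ln\det U.$$
If $\lambda\|M_t\|_F\le1/2$, where $\|\cdot\|_F$ is the Frobenius norm, minimizing the right side over all $U\succ0$ yields
$$\min\Psi_t^+-\min\Psi_t\ge\ln\det(I_m+\lambda M_t)\ge\lambda\mathrm{Tr}\,M_t-\lambda^2\|M_t\|_F^2.\tag{D.2}$$
In every case $U\preceq D^2I_m$, so
$$\min\Psi_t^+-\min\Psi_t\ge\lambda\min_Z\mathrm{Tr}[L_tZ]\ge\lambda\mathrm{Tr}\,M_t-2\lambda\sqrt m\,D^2\|M_t\|_F.\tag{D.3}$$

Call step $t$ *regular* if $\|G_t\|^2\le K_4m\Lambda$ and $\big|\ln|z_t|\big|\le K_4\Lambda$. By (6), $|H(z)|\le\big|\ln|z|\big|\,h^*(z)$. Conditionally, $z_t$ is distributed as $\sqrt{s_t}\,g$, with $|\ln s_t|\lesssim\Lambda$. Hence $\mathbb E_t\|M_t\|_F^2\lesssim m^2\Lambda^2$.

The conditional probability of an irregular step can be made smaller than any fixed power of $e^{-\Lambda}$ by increasing $K_4$. By the Cauchy–Schwarz inequality, we can therefore fix $K_4$ so that the last term of (D.3), restricted to irregular steps, has conditional mean at most $\lambda/N$ in absolute value.

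On a regular step, $\|M_t\|_F\lesssim m\Lambda^2h^*(z_t)$, so (D.2) applies if $K_2$ is large. Combining the two cases with Lemma 3(iii) and $\mathrm{Tr}\,M_t=\mathrm{Tr}[L_tZ_t]$ gives
$$\mathbb E_t[\min\Psi_t^+-\min\Psi_t]\ge\lambda\,\mathbb E_t\mathrm{Tr}[L_tZ_t]-K\lambda^2m^2\Lambda^{9/2}F(s_t)-\frac\lambda N.\tag{D.4}$$

**Step 4: an epoch with sufficient budget rarely closes.** Fix $j\ge j^\circ$ and condition on the history at the start of epoch $j$. In this step, sums run over the epoch, truncated at time $N$. Whether $t$ belongs to the epoch is known before $G_t$ is drawn.

The increments $\min\Psi_t^+-\min\Psi_t$ telescope. Since $Z^\circ\in\mathscr Z_j$, their sum is at most $\lambda\sum\mathrm{Tr}[L_tZ^\circ]+2m\ln D$. Put $V=\mathbb E\sum F(s_t)$. From (D.1) and (D.4),
$$\frac\zeta2V\le\frac{2m\ln D}\lambda+1+\frac{KNA}{\zeta T}+K\lambda m^2\Lambda^{9/2}V.$$
Fix $K_2$ so large that the last term is at most $\zeta V/4$. Since $N/T=n^3$, we obtain $V\lesssim m^3\Lambda^{10}$.

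The epoch closes only if $\sum F(s_t)\ge B/2$ or $\sum(h(z_t)-F(s_t))\ge B/2$. The second sum is a stopped martingale, with second moment at most $KA^{1/2}V$ by Lemma 3(iii). The probability of closing is thus at most
$$\frac{2V}B+\frac{4KA^{1/2}V}{B^2}\le\frac12,$$
once $K_3$ is large enough.

**Step 5: size.** By Step 4, the $J$ epochs $j^\circ,\dots,j^\circ+J-1$ all close with probability at most $2^{-J}\le\beta/2$. Outside this event, the budget never exceeds $e^\zeta\mu^\circ$. Since $\mu(\Theta_t)=e^{-\zeta}\mu(S(Z_t))$, part (a) follows. The number of epochs is then at most $j^\circ+J\lesssim\Lambda^4$.

**Step 6: reliability.** Take $u=1/(K_5\sqrt A)$ with $K_5$ large. Lemma 3(iii) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\mathbb E_t\,e^{-uh(z_t)}\le e^{-uF(s_t)/2}.$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\beta/2$,
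$$\sum_{t=1}^NF(s_t)\le2\sum_{t=1}^Nh(z_t)+\frac2u\ln\frac2\beta.$$
Each epoch contributes at most $B+\sup h$ to the sum on the right. Together with Step 5, this shows that, with probability at least $1-\beta$, part (a) holds and
$$\sum_{t=1}^NF(s_t)\lesssim n^3\Lambda^{14}.\tag{D.5}$$

If $\vartheta(t)$ lies outside the $C$-dilation of $\Theta_t$, then $\sqrt{s_t}\ge Ce^{-\zeta}$ by (7). The function $\rho$ is non-decreasing, and it is Hölder continuous of order $1/2$ in the variable $\min(1,1/C)$. So $\rho(\sqrt{s_t})\ge\rho(C)-K\sqrt\zeta$. Since $T^{\sqrt\zeta}=e^{\pi/\sqrt2}$, Lemma 3(ii) gives
$$F(s_t)\gtrsim A^{-1/2}\,T^{\rho(C)-1}$$
at every such step. All terms in (D.5) are positive. The number of these steps is therefore at most
$$Kn^3\Lambda^{15}\,T^{1-\rho(C)}=KN\Lambda^{15}(n^3/N)^{\rho(C)},$$
simultaneously for all $C\ge1$. ∎

## References

[1] J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. In *Conference on Learning Theory*, 2008.

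[2] R. Beran. Prediction in random coefficient regression. *Journal of Statistical Planning and Inference*, 43:205–213, 1995.

[3] R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20:1970–1984, 1992.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] H.J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

[6] T.T. Cai, X.J. Jeng, and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. *Journal of the Royal Statistical Society B*, 73:629–662, 2011.

[7] M.C. Campi, G. Calafiore, and S. Garatti. Interval predictor models: identification and reliability. *Automatica*, 45:382–392, 2009.

[8] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

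[9] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

[10] S. Garatti, M.C. Campi, and A. Carè. On a class of interval predictor models with universal reliability. *Automatica*, 110:108542, 2019.

[11] I.S. Gradshteyn and I.M. Ryzhik. *Table of Integrals, Series, and Products*. Academic Press, 7th edition, 2007.

[12] S. Hoderlein, J. Klemelä, and E. Mammen. Analyzing the random coefficient model nonparametrically. *Econometric Theory*, 26:804–837, 2010.

[13] J. Kenanian, A. Balkan, R.M. Jungers, and P. Tabuada. Data driven stability analysis of black-box switched linear systems. *Automatica*, 109:108533, 2019.

[14] W. Kotłowski and G. Neu. Bandit principal component analysis. In *Conference on Learning Theory*, 2019.

[15] J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society B*, 76:71–96, 2014.

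[16] L. Lützow, M.J. Kochenderfer, and M. Althoff. Data-driven identification of uncertainty sets with conformance guarantees. arXiv:2611.31127, 2026.

[17] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
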